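\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{parskip}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}

\title[Bad science matrices and half-spaces]{Bad Science Matrices and Partitions of the Cube into Half-Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a matrix $A$ with $n$ unit rows, let $\beta(A)$ be the average of $\|Ax\|_\infty$ over sign vectors $x$. Its maximum is $(1+o(1))\sqrt{2\log n}$, while constructions from binary trees give only $(1+o(1))\sqrt{\log_2 n}$. Sinha~\cite{Sinha} bounded $\beta(A)$ by the functional $\Lambda=\sum_S\sqrt{W_1[\mathbf 1_S]}$ of the induced partition of the cube, and traced the loss of the trees to their cells, which are subcubes. The sets of largest Level-1 weight are half-spaces, so one might hope to repair the loss by tiling with better half-spaces. We show that this is impossible. Over all partitions of a cube of any dimension into $N$ half-spaces,
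\[
\sup\Lambda^2=\log_2N+(\log N)^{1/2+o(1)}.
\]
The bound $\Lambda^2\le(1+o(1))\log_2N$ persists if the cells agree with half-spaces outside a set of measure $o(1)$. In particular, if for some threshold exactly one coordinate of $Ax$ exceeds it in absolute value with probability $1-o(1)$, then $\beta(A)\le(1+o(1))\sqrt{\log_2n}$. The exponent $1/2$ is attained by tilings with weighted Hamming balls built from the Chinese remainder theorem; these tilings are not claimed to be induced by matrices.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Introduction}
Let $A$ be a real $n\times d$ matrix whose rows $a_1,\dots,a_n$ have Euclidean length one. The \emph{bad science matrix problem}, posed for $d=n$ by Steinerberger~\cite{Steinerberger}, asks for the largest value of
\[
\beta(A)=\frac1{2^d}\sum_{x\in\{-1,1\}^d}\|Ax\|_\infty .
\]
A scientist tosses $d$ fair coins, computes the $n$ statistics $\ip{a_i}{x}$, and reports only the most extreme one. The average size of the report is $\beta(A)$.

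Fix a threshold $t>0$ and call the $i$-th test \emph{significant} if $|\ip{a_i}{x}|\ge t$. The scientist has two natural strategies. The first is to use nearly independent tests, and to accept that some outcomes produce several significant results and others none. The second is to fit the tests together so that every outcome produces exactly one. The $2n$ half-spaces $\{\pm\ip{a_i}{x}\ge t\}$ then tile the cube, as the balls of a perfect code do. For $n=2,3,4$ the second strategy is optimal. This paper determines what it can achieve for large $n$, even when the tiling is only approximate.

\subsection{Existing Results}
Steinerberger~\cite{Steinerberger} proved that the maximum of $\beta$ over $n\times n$ matrices is $(1+o(1))\sqrt{2\log n}$, and that normalized random sign matrices reach this rate with high probability. Here and below $\log$ is the natural logarithm. Adapting a construction of Kunisky~\cite{Kunisky}, he also gave matrices with $\beta(A)=\sqrt{\log_2(2n)}$ when $n$ is a power of two. Albors et al.~\cite{Albors} extended these to all $n$ using binary trees and solved the problem for $n\le4$. The two rates differ by the factor $\sqrt{2\log 2}\approx1.177$.

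Sinha~\cite{Sinha} recast the problem as one about partitions. Assigning each vertex to the nearest of the vectors $\pm a_i$ cuts the cube into $2n$ cells, and $\beta(A)$ is at most the sum of the square roots of their Level-1 Fourier weights. His structure theorem says that most cells of an extremal matrix have asymptotically maximal Level-1 weight. He explains the loss of the trees by the small Level-1 weight of subcubes \cite[Section~4]{Sinha}. Recalling that the extremal sets are half-spaces, and that perfect codes have the wrong parameters, he asks for partitions with cells of mass $\Theta(1/n)$ almost all of which are extremal at once \cite[Sections~2.5 and~2.6]{Sinha}.

\section{Main results}

\subsection{Overview}
There are three groups of results.

\noindent\textit{(1) Tilings by half-spaces.} Theorem~\ref{thm:tilings} shows that no partition into half-spaces beats the subcubes to first order, whatever the weights, thresholds and dimension. It also determines the exponent of the second-order term. The reason, given in Theorem~\ref{thm:structure}, is that half-spaces which tile the cube must mostly resemble subcubes.

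\noindent\textit{(2) A limit on the structure of extremizers.} Theorem~\ref{thm:robust} extends the first-order bound to approximate tilings. Hence the structure theorem of~\cite{Sinha}, which says that the cells are nearly extremal in value, cannot be strengthened to say that they are close to extremal sets.

\noindent\textit{(3) Constructions.} The lower bound in Theorem~\ref{thm:tilings} comes from an exact tiling by weighted Hamming balls of large radius. Proposition~\ref{prop:examples} gives three further examples showing that the hypotheses of the upper bounds are needed.

\subsection{Setup.}
Let $\mu$ be the uniform measure on $\{-1,1\}^d$ and let $\|\cdot\|$ be the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line. No constant depends on $d$.

A nonempty set $S$ has centroid $m(S)=\E[x\mid x\in S]$ and Level-1 weight $W_1[\mathbf 1_S]=\mu(S)^2\|m(S)\|^2$. For a partition $\cP=(S_1,\dots,S_N)$ of the cube, with empty cells allowed, put
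\[
\Lambda(\cP)=\sum_{i=1}^N\sqrt{W_1[\mathbf 1_{S_i}]}=\sum_{i=1}^N\bigl\|\E[x\mathbf 1_{S_i}(x)]\bigr\|.
\]
If $a(x)$ is a unit vector that depends only on the cell containing $x$, then Cauchy--Schwarz gives
\begin{equation}\label{eq:test}
\E\ip{a(x)}{x}\le\Lambda(\cP).
\end{equation}
A matrix $A$ induces a partition $\cP_A$ into $2n$ cells, according to which of the numbers $\pm\ip{a_i}{x}$ is largest. Ties are broken arbitrarily. Then \eqref{eq:test} is the bound $\beta(A)\le\Lambda(\cP_A)$ of~\cite{Sinha}.

A \emph{half-space} is a set $\{x\in\{-1,1\}^d:\ip{w}{x}\ge b\}$ with $w\in\R^d$ and $b\in\R$. Subcubes, Hamming balls and the empty set are examples.

\begin{definition}[Defect]
The \emph{defect} of $\cP$ is the minimum of $\mu\bigl(\bigcup_i(S_i\triangle H_i)\bigr)$ over all half-spaces $H_1,\dots,H_N$.
\end{definition}

The defect is zero exactly when every cell is a half-space.

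\subsection{Structure of partitions into half-spaces.}
Let $\Lambda_N$ be the supremum of $\Lambda(\cP)$ over all $d$ and all partitions of $\{-1,1\}^d$ into $N$ half-spaces. Subcubes give $\Lambda_N^2\ge\lfloor\log_2N\rfloor$. With unrestricted cells, $\Lambda^2$ can reach $(2+o(1))\log N$.

\begin{restatable}[Tilings by half-spaces]{theorem}{Tilings}\label{thm:tilings}
For all sufficiently large $N$,
\[
c\,\sqrt{\frac{\log N}{\log\log N}}\;\le\;\Lambda_N^2-\log_2N\;\le\;C\sqrt{\log N}\,(\log\log N)^{3/2}.
\]
The lower bound is attained in dimension at most $2\log_2N$.
\end{restatable}

The upper bound follows from a description of the cells.

\begin{definition}[Approximate subcube]
A set $G\subset\{-1,1\}^d$ is an \emph{$r$-approximate subcube} on $J\subset[d]$ if the following two conditions hold.
\begin{enumerate}
\item There is $\xi\in\{-1,1\}^J$ such that every $x\in G$ differs from $\xi$ in at most $2r$ coordinates of $J$.
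\item For every $x\in G$, the set $G$ has relative density at least $e^{-r}$ in the subcube $\{y:y_J=x_J\}$.
\end{enumerate}
\end{definition}

For $r=0$ the nonempty such sets are precisely the subcubes.

\begin{restatable}[Structure of the cells]{theorem}{Structure}\label{thm:structure}
There is an absolute constant $C_1$ with the following property. Let $N$ be sufficiently large, $d\ge17\log N$, and $r=C_1\sqrt{\log N\log\log N}$. From any partition of $\{-1,1\}^d$ into $N$ half-spaces one can discard a set of measure $O(r/\log N)$ so that the rest of each cell is a disjoint union of $O((\log N)/r)$ sets that are $r$-approximate subcubes.
\end{restatable}

The condition on $d$ can always be met by adding unused coordinates. The first-order bound does not need an exact tiling.

\begin{restatable}[Approximate tilings]{theorem}{Robust}\label{thm:robust}
Let $1/N\le\delta\le1/2$. Every partition $\cP$ into $N$ cells with defect at most $\delta$ satisfies
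\[
\Lambda(\cP)^2\le\Bigl(1+\frac{C}{(\log(1/\delta))^{1/5}}\Bigr)\log_2N .
\]
\end{restatable}

For matrices these bounds read as follows.

\begin{corollary}\label{cor:matrices}
Let $A$ have $n\ge3$ unit rows and any number of columns.
\begin{enumerate}
\item If the cells of $\cP_A$ are half-spaces, then
\[
\beta(A)\le\sqrt{\log_2(2n)}+C(\log\log n)^{3/2}.
\]
\item Suppose that, for some threshold, exactly one test is significant with probability at least $1-\delta$, where $1/(2n)\le\delta\le1/2$. Then
\[
\beta(A)^2\le\bigl(1+C(\log(1/\delta))^{-1/5}\bigr)\log_2(2n).
\]
\item There is an absolute $\delta_0>0$ such that, along any sequence of matrices with $\beta(A)=(1+o(1))\sqrt{2\log n}$, the defect of $\cP_A$ is eventually at least $\delta_0$.
\end{enumerate}
\end{corollary}

Call a set a \emph{Level-1 maximizer} if no set of the same size has larger Level-1 weight. The partition problem of \cite[Section~2.6]{Sinha} can be read as asking for cells whose weight is within a factor $1+o(1)$ of the maximum, or for cells that are close to maximizers. The second reading has a negative answer, even without the requirement that the partition come from a matrix.

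\begin{corollary}\label{cor:maximizers}
There is no sequence of partitions of $\{-1,1\}^n$ into $2n$ cells of measure $\Theta(1/n)$, with $n\to\infty$, in which all but $o(n)$ cells differ from a Level-1 maximizer by a set of measure uniformly $o(1/n)$.
\end{corollary}

\subsection{Constructions.}
The tiling behind Theorem~\ref{thm:tilings} is described in Section~\ref{sec:crt}. Each tile is a weighted Hamming ball inside a subcube. In dimension $d$, the mean Hamming distance from a vertex to the center of its tile has order $\sqrt{d/\log d}$. For comparison, nontrivial binary perfect codes have radius at most three~\cite{Tietavainen}.

The next examples show that the defect has to tend to zero for the rate $\sqrt{\log_2N}$ to be forced, and that one half-space per cell cannot be replaced by an intersection of two.

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item For fixed $0<\delta<1$ and all large $N$, some partition into $N$ cells has defect at most $\delta$ and $\Lambda\ge(1+\delta/12)\sqrt{\log_2N}$.
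\item There are $n\times n$ matrices with $\beta(A)=(1+o(1))\sqrt{2\log n}$ for which, at a suitable threshold, exactly one test is significant with probability at least $1/e-o(1)$.
\item For infinitely many $N$, some partition into $N$ sets of the form $\{x:\ip wx=b\}$ has $\Lambda^2\ge\frac{59}{58}\log_2N$.
\end{enumerate}
\end{proposition}

\subsection{Open Questions}
Three gaps remain.

1. The two sides of Theorem~\ref{thm:tilings} differ by a factor of order $(\log\log N)^2$. We do not know whether $\Lambda_N-\sqrt{\log_2N}$ is bounded.

2. We do not show that our tilings are of the form $\cP_A$. For matrices with half-space cells, the first-order rate is settled, but our best lower bound for $\beta(A)^2-\log_2(2n)$ has order $\log\log n$ (Section~\ref{sec:earlier}). What is the true order?

3. The relative gain allowed by a small fixed defect $\delta$ lies between $c\delta$ and $C(\log(1/\delta))^{-1/5}$. We have not determined it.

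\subsection{Related Results}
For equal Hamming balls, the impossibility of dense packings with large relative radius follows from the Elias--Bassalygo argument~\cite{Bassalygo}: enlarge the balls, find a point that lies in many of them, and apply Johnson's bound~\cite{Johnson}. Our upper bound follows this plan. The additional difficulty is that the half-spaces have different supports and arbitrary weights, so there is no common metric. That equal balls in high-dimensional Euclidean space cannot even tile approximately is a theorem of Erd\H{o}s, Few and Rogers~\cite{EFR}. Hoehner and Kur~\cite{HK} found the sharp covered fraction $1-1/e$ for antipodal families of $N$ equal spherical caps of total measure one, when $N\to\infty$ and $\log N=o(\sqrt d)$. The cube differs in that exact tilings are plentiful.

For a single half-space $H$ with $\mu(H)\le1/2$, Keller and Klein~\cite{KK} proved that $W_1[\mathbf 1_H]$ has order $\mu(H)^2\log(1/\mu(H))$. This gives the order of magnitude of $\Lambda_N$, whereas our question concerns the constant. We borrow the separation of large and small weights from \cite{MS,KK}, and the use of hypercontractivity to show that an enlarged half-space gains measure from~\cite{DL}. The construction uses two known tools: the erasure-correcting property of Chinese remainder codes (see~\cite{GRS}), and the simulation of a large alphabet by Hamming syndromes (see~\cite{KP}). We are not aware of an earlier determination of the leading constant of $\Lambda_N$, or of an earlier appearance of the tiling.

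\section{Proofs}
We use Hoeffding's inequality and the following two standard facts; see~\cite{ODonnell}.

\begin{lemma}[Level-1 Inequality]\label{lem:level1}
Every nonempty $S$ satisfies $\|m(S)\|^2\le2\log(1/\mu(S))$.
\end{lemma}

Indeed, with $m=m(S)$, Jensen's inequality gives $e^{\|m\|^2}\le\E[e^{\ip mx}\mid S]\le e^{\|m\|^2/2}/\mu(S)$. In particular, every partition into $N$ cells has $\Lambda^2\le\sum_i\mu(S_i)\|m(S_i)\|^2\le2\log N$.

\begin{lemma}[Hypercontractivity]\label{lem:hyper}
Let $X$ be uniform on a cube, and obtain $Y$ by flipping each coordinate independently with probability $\eta\le1/2$. If the sets $U,V$ have densities $p,p'$, then
\[
\Pr(X\in U,\ Y\in V)\le p^{\eta}(p+p').
\]
\end{lemma}

With $\rho=1-2\eta$, the two-function hypercontractive inequality bounds this probability by
\[
(pp')^{1/(1+\rho)}=p^{\frac{1-\rho}{1+\rho}}\cdot p^{\frac{\rho}{1+\rho}}(p')^{\frac1{1+\rho}}\le p^\eta\max(p,p'),
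\]
which gives the stated form.

\subsection{Half-Spaces Near a Common Vertex}
Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$, coordinatewise for vectors. The following lemma replaces Johnson's bound. In its application, $v_j$ measures how much flipping coordinate $j$ helps a vertex to enter a half-space.

\begin{lemma}\label{lem:johnson}
Let $0<r\le M$ and $\kappa=2^{-11}r^2/M$. Consider a list of more than $65M/r$ vectors $v\in[-1,1]^d$, each satisfying $\|v\|^2\le M$ and $\|v_+\|^2\ge r/2$. Then there are two members $v,v'$ of the list and a vector $u\in[0,1]^d$, supported on $I=\{j:v_j>-1,\ v'_j>-1\}$, such that
\[
\min\bigl(\ip uv,\ip u{v'}\bigr)\ge\|u\|^2\ge\kappa.
\]
\end{lemma}

\begin{proof}
For a pair $v,v'$, let $u=(\lambda v+(1-\lambda)v')_+\mathbf 1_I$, where $\lambda\in[0,1]$ minimizes $\|u\|^2$. This function of $\lambda$ is continuously differentiable, with derivative $2\ip u{v-v'}$. At a minimum, $(1-\lambda)\ip u{v-v'}\ge0$ and $\lambda\ip u{v-v'}\le0$. Since $\|u\|^2=\ip u{\lambda v+(1-\lambda)v'}$, both $\ip uv$ and $\ip u{v'}$ are at least $\|u\|^2$.

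Suppose that $\|u\|^2<\kappa$ for every pair. Name the members of each pair so that $\lambda\ge1/2$, and draw an arrow from $v$ to $v'$. Then
\begin{equation}\label{eq:arrow}
\bigl(v_j-(v'_j)_-\bigr)_+\le2u_j\qquad\text{for all }j.
\end{equation}
To see this, suppose that the left side is positive. Then $v_j>0$ and $(v'_j)_-<1$, so $j\in I$, and $\lambda v_j+(1-\lambda)v'_j\ge\frac12(v_j-(v'_j)_-)$.

Give $[d]\times(0,\infty)$ the product of counting measure and Lebesgue measure, and define
\[
B(v)=\{(j,t):t<(v_j)_+^2\},\qquad \Gamma(v)=\{(j,t):t<4(v_j)_-^2\}.
\]
These two sets are disjoint, with $|B(v)|\ge r/2$ and $|\Gamma(v)|\le4M$. Let $v\to v'$. A coordinate $j$ contributes to $B(v)\setminus\Gamma(v')$ only if $v_j>2(v'_j)_-$, and then \eqref{eq:arrow} gives $v_j\le4u_j$. Therefore
\begin{equation}\label{eq:overlap}
|B(v)\cap B(v')|\le|B(v)\setminus\Gamma(v')|\le16\|u\|^2<16\kappa.
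\end{equation}

Some member $v^0$ receives arrows from at least half of the others, say from $v^1,\dots,v^k$ with $k>32M/r$. By \eqref{eq:overlap}, each $B(v^a)\cap\Gamma(v^0)$ has measure at least $r/2-16\kappa\ge r/4$. Choose in it a subset $B_a$ of measure exactly $r/4$. Since every pair carries an arrow, any two of these subsets meet in measure less than $16\kappa$. Cauchy--Schwarz on $\Gamma(v^0)$ gives
\[
\Bigl(\frac{kr}4\Bigr)^2\le4M\int\Bigl(\sum_{a=1}^k\mathbf 1_{B_a}\Bigr)^2\le4M\Bigl(\frac{kr}4+16\kappa k^2\Bigr)=Mkr+\frac{k^2r^2}{32}.
\]
Thus $k\le32M/r$, a contradiction.
\end{proof}

We now fix notation for the proofs of the upper bounds. Let $N$ be sufficiently large and $D=\log N$. Choose $\eps$ with $D^{-1/2}\le\eps\le1/25$, and put
\begin{equation}\label{eq:parameters}
r=\eps D,\qquad M=17D,\qquad T=3\log(1/\eps),\qquad\kappa=2^{-11}r^2/M.
\end{equation}
Then $r\ge\sqrt D$ and $9\le T\le\frac32\log D$. Let $\cP=(S_1,\dots,S_N)$ be a partition, and let $H_1,\dots,H_N$ be half-spaces with $\mu(\bigcup_i(S_i\triangle H_i))\le\delta$. A vertex lying in two of the $H_i$ belongs to this union. Such vertices therefore have total measure at most $\delta$.

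For $\theta\in\R^d$, let $\bar\theta$ be its coordinatewise truncation to $[-1,1]$. For a vertex $y$ and $F\subset[d]$, let $y^F$ be $y$ with the coordinates in $F$ flipped.

\begin{definition}[Near and crowded vertices]
A vertex $y$ is \emph{near} a half-space $H$ if $H$ has a representation $\{x:\ip\theta x\ge b\}$ for which, with $v_j=-y_j\bar\theta_j$,
\begin{equation}\label{eq:near}
\ip\theta y\ge b-40T,\qquad\|v\|^2\le M,\qquad\|v_+\|^2\ge\frac r2,\qquad\sum_jv_j\ge-2M.
\end{equation}
It is \emph{crowded} if it is near $H_i$ for more than $65M/r$ indices $i$. We write $Z$ for the set of crowded vertices.
\end{definition}

If $v_j>-1$, flipping $y_j$ changes $\ip\theta y$ by $-2y_j\theta_j\ge2v_j$. Hence \eqref{eq:near} implies that
\begin{equation}\label{eq:enter}
y^F\in H\quad\text{whenever}\quad F\subset\{j:v_j>-1\}\ \text{ and }\ \sum_{j\in F}v_j\ge20T.
\end{equation}

\begin{lemma}[Crowded vertices are rare]\label{lem:crowded}
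\leavevmode
\begin{enumerate}
\item If $\delta=0$ and $\kappa\ge20T+2$, then $Z$ is empty.
\item If $\eps\ge D^{-1/4}$, then $\mu(Z)\le\delta\exp(C\eps^{-4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y\in Z$. Lemma~\ref{lem:johnson} gives two distinct indices $i,i'$, vectors $v,v'$ as in \eqref{eq:near} for $H_i,H_{i'}$, and a vector $u$ supported on the corresponding set $I$.

(1) The polytope of all $z\in[0,1]^I$ with $\sum_Iz_jv_j\ge\kappa$ and $\sum_Iz_jv'_j\ge\kappa$ contains $u$. Take an extreme point $z$. At most two of its coordinates lie strictly between $0$ and $1$. So the sums of $v$ and of $v'$ over $F=\{j:z_j=1\}$ are both at least $\kappa-2\ge20T$. By \eqref{eq:enter}, $y^F\in H_i\cap H_{i'}$, which contradicts $\delta=0$.

(2) Put $g=C_0/\eps$, where $C_0$ is a large absolute constant. Let $\pi$ be the law of a random set $F$ that contains each $j$ independently with probability
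\[
\pi_j=\frac1M+\frac{g\,u_j}{\|u\|^2}\quad(j\in I),\qquad\pi_j=0\quad(j\notin I).
\]
These are probabilities for large $N$, because $g/\kappa=O(\eps^{-3}/D)=O(D^{-1/4})$.

We have $|I^c|\le\|v\|^2+\|v'\|^2\le2M$, so $\sum_Iv_j\ge-4M$. It follows that $\sum_Fv_j$ has mean at least $g-4$. Its variance is at most
\[
\sum_j\pi_jv_j^2\le1+\frac{g\|v\|}{\|u\|}\le1+g\sqrt{M/\kappa}\le1+\frac{800g}{\eps}.
\]
Since $20T\le60/\eps$, Chebyshev's inequality shows that $\sum_Fv_j\ge20T$ with probability at least $3/4$ once $C_0$ is large. The same holds for $v'$. By \eqref{eq:enter}, the event $\mathcal E=\{F:y^F\in H_i\cap H_{i'}\}$ has $\pi(\mathcal E)\ge1/2$.

Let $\nu$ be the law under which each $j\in[d]$ is included independently with probability $1/M$. Then
\[
\sum_F\frac{\pi(F)^2}{\nu(F)}=\prod_j\Bigl(1+\frac{(\pi_j-1/M)^2}{M^{-1}(1-M^{-1})}\Bigr)\le\exp\Bigl(\frac{2Mg^2}{\kappa}+4\Bigr)\le\exp(C\eps^{-4}).
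\]
By Cauchy--Schwarz, $\nu(\mathcal E)\ge\frac14\exp(-C\eps^{-4})$. The law $\nu$ does not depend on $y$. If $y$ is uniform and $F\sim\nu$ is independent of it, then $y^F$ is uniform, and so lies in two of the half-spaces with probability at most $\delta$. Thus $\delta\ge\frac14\mu(Z)\exp(-C\eps^{-4})$.
\end{proof}

\subsection{Structural Results}
We next show that the parts of the cells that do not resemble subcubes create crowded vertices.

\begin{proposition}\label{prop:decomposition}
In the setting of \eqref{eq:parameters}, suppose that $d\ge M$, and let $L=\lceil16/\eps\rceil$. There are disjoint sets $G_{i,\ell}\subset S_i$, for $i\le N$ and $\ell\le L$, each an $r$-approximate subcube on at most $M$ coordinates, such that the measure $\gamma$ of the complement of their union satisfies
\begin{equation}\label{eq:gamma}
\gamma\le\delta+C\eps+\exp(C\eps^{-2})\,\mu(Z).
\end{equation}
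\end{proposition}

\begin{proof}
\textbf{Choice of scale.} Since the cube is finite, a small perturbation lets us define each $H_i$ by a weight vector $w_i$ with no zero entry. As $s$ increases from $0$, the quantity $\|\overline{sw_i}\|^2$ increases continuously from $0$ to $d$. Also $16D\le Lr\le M\le d$. So for each $1\le\ell\le L$ there is a positive multiple $\theta^{i,\ell}$ of $w_i$ with $\|\bar\theta^{i,\ell}\|^2=\ell r$. Define
\[
h_{i,\ell}(x)=\sum_{j:\,x_jw_{ij}<0}(\bar\theta^{i,\ell}_j)^2,\qquad h_{i,0}=0.
\]
Each $|\bar\theta^{i,\ell}_j|$ is nondecreasing in $\ell$, so $0\le h_{i,\ell}-h_{i,\ell-1}\le r$.

We will twice use the following case of Hoeffding's inequality. If numbers in $[0,1]$ have sum $\Sigma$, and each is kept independently with probability $1/2$, then
\begin{equation}\label{eq:hoeffding}
\Pr(\text{the kept numbers have sum at most }\Sigma/4)\le e^{-\Sigma/8}.
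\end{equation}
In particular, $\mu(h_{i,L}<r)\le e^{-Lr/8}\le N^{-2}$.

Let $S_{i,\ell}$ consist of those $x\in S_i\cap H_i$ for which $\ell$ is the first index with $h_{i,\ell}(x)\ge r$. These sets are disjoint and cover the cube up to measure $\delta+1/N$. Moreover,
\begin{equation}\label{eq:window}
r\le h_{i,\ell}(x)<2r\qquad(x\in S_{i,\ell}).
\end{equation}

\textbf{Fibers.} Put $J_{i,\ell}=\{j:|\theta^{i,\ell}_j|\ge1\}$, so that $|J_{i,\ell}|\le M$. A \emph{fiber} of $S_{i,\ell}$ is a nonempty set $U=S_{i,\ell}\cap Q$, where $Q$ is a subcube obtained by fixing the coordinates in $J_{i,\ell}$. Write its relative density as $\mu(U)/\mu(Q)=e^{-\Delta}$.

Let $G_{i,\ell}$ be the union of the fibers with $\Delta\le r$. By \eqref{eq:window}, its points disagree with the signs of $w_i$ in fewer than $2r$ coordinates of $J_{i,\ell}$. Hence it is an $r$-approximate subcube.

The fibers with $\Delta>2D$, taken over all $i$ and $\ell$, have total measure at most $NLe^{-2D}=L/N$. Note that $(L+1)/N\le\eps$ for large $N$. Call a fiber \emph{thin} if $r<\Delta\le2D$. It remains to bound the total measure of the thin fibers.

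\textbf{Noise keeps a thin fiber near its half-space.} Fix a thin fiber $U=S_{i,\ell}\cap Q$. Drop the indices from $\theta$, $J$ and $h$, and write $H_i=\{x:\ip\theta x\ge b\}$. Let $\theta'=\theta\mathbf 1_{J^c}$. We claim that
\begin{equation}\label{eq:soft}
\|\theta'\|^2\le8\Delta.
\end{equation}
This is clear if $\|\theta'\|^2\le8r$. Otherwise, \eqref{eq:window} shows that on $U$ the contribution of $J^c$ to $h$ is less than $\|\theta'\|^2/4$. Applying \eqref{eq:hoeffding} inside $Q$ gives $e^{-\Delta}\le e^{-\|\theta'\|^2/8}$, which is \eqref{eq:soft}.

Let $\eta$ be the integer power of two with $T/\Delta\le\eta<2T/\Delta$. Then $\eta<2T/r=o(1)$. Let $X$ be uniform on $U$, and obtain $Y$ by flipping each coordinate \emph{outside} $J$ independently with probability $\eta$. We make three observations.

First, by \eqref{eq:soft} and Hoeffding's inequality, the set $\{x\in Q:\ip{\theta'}x>8\Delta\}$ has relative density at most $e^{-4\Delta}$. Both $X$ and $Y$ have density at most $e^\Delta$ with respect to the uniform measure on $Q$. So with probability at least $1-2e^{-3r}$ we have both $\ip{\theta'}X\le8\Delta$ and $\ip{\theta'}Y\le8\Delta$. The latter implies $\ip{\bar\theta}Y\le|J|+16D\le2M$.

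Second, condition on a value of $X$ with $\ip{\theta'}X\le8\Delta$. The random variable $\ip\theta{X-Y}$ has mean $2\eta\ip{\theta'}X\le32T$ and variance at most $4\eta\|\theta'\|^2\le64T$. It exceeds $40T$ with probability at most $1/T\le1/9$. Outside this event, $\ip\theta Y\ge b-40T$, because $X\in H_i$.

Third, given $X$, the terms of $h(X)$ whose coordinates are flipped have expected sum at most $\eta h(X)$. By Markov's inequality, $h(Y)\ge h(X)/2\ge r/2$ with probability at least $1-2\eta$.

For $v_j=-Y_j\bar\theta_j$ we have $\|v\|^2=\ell r\le M$, $\|v_+\|^2=h(Y)$ and $\sum_jv_j=-\ip{\bar\theta}Y$. Thus $Y$ is near $H_i$ with probability at least $1/2$. Let $V_i$ be the set of vertices that are near $H_i$ and not crowded. We have shown that
\begin{equation}\label{eq:fiber}
\tfrac12\mu(U)\le\mu(U)\Pr(Y\in V_i)+\mu(U)\Pr(Y\in Z).
\end{equation}

\textbf{Summation over thin fibers.} Lemma~\ref{lem:hyper}, applied inside $Q$, bounds the first term on the right of \eqref{eq:fiber} by
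\[
e^{-\eta\Delta}\bigl(\mu(U)+\mu(V_i\cap Q)\bigr)\le\eps^3\bigl(\mu(U)+\mu(V_i\cap Q)\bigr).
\]
For fixed $(i,\ell)$ the subcubes $Q$ are disjoint. By the definition of crowded vertices, $\sum_i\mu(V_i)\le65M/r$. The first terms therefore sum to at most $\eps^3(1+65LM/r)\le C\eps$.

For the second term, let $P_\eta$ be the transition kernel that flips \emph{every} coordinate independently with probability $\eta$. The kernel taking $X$ to $Y$ is pointwise at most $(1-\eta)^{-|J|}P_\eta$, and
\[
(1-\eta)^{-|J|}\le e^{2\eta M}\le e^{68T/\eps}.
\]
The fibers are disjoint and $P_\eta$ preserves $\mu$. So the second terms with a given value of $\eta$ sum to at most $e^{68T/\eps}\mu(Z)$. Since $T/(2D)\le\eta<2T/r$, there are at most $\log_2(8/\eps)$ values of $\eta$. Summing \eqref{eq:fiber}, the thin fibers have total measure at most $C\eps+\exp(C\eps^{-2})\mu(Z)$. This proves \eqref{eq:gamma}.
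\end{proof}

\begin{lemma}\label{lem:value}
In the situation of Proposition~\ref{prop:decomposition},
\[
\Lambda(\cP)^2\le\log_2N+Cr\log(1/\eps)+2\gamma D.
\]
\end{lemma}

\begin{proof}
Refine $\cP$ into the sets $G_{i,\ell}$ and the remainders $S_i'=S_i\setminus\bigcup_\ell G_{i,\ell}$. By the triangle inequality, refinement does not decrease $\Lambda$. By Cauchy--Schwarz, $\Lambda(\cP)^2$ is then at most the sum of $\mu(S)\|m(S)\|^2$ over the nonempty pieces $S$.

Let $G=G_{i,\ell}$ and $J=J_{i,\ell}$. Apply Lemma~\ref{lem:level1} to each fiber of $G$ inside its subcube. The part of its centroid outside $J$ has squared norm at most $2r$. Averaging over the fibers gives $\|m(G)\|^2\le|J|+2r$. On the other hand,
\[
\mu(G)\le2^{-|J|}\sum_{k\le2r}\binom{|J|}k\le2^{-|J|}\Bigl(\frac{eM}{2r}\Bigr)^{2r}.
\]
Hence $\|m(G)\|^2\le\log_2(1/\mu(G))+Cr\log(1/\eps)$. There are at most $NL$ such sets, so their total contribution is at most $\log_2(NL+1)+Cr\log(1/\eps)$.

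By Lemma~\ref{lem:level1} and concavity, the remainders contribute at most $2\gamma\log(N/\gamma)\le2\gamma D+1$. Finally, $1+\log_2(L+1)\le Cr\log(1/\eps)$.
\end{proof}

\Structure*

\begin{proof}
Take $\eps=C_1\sqrt{(\log D)/D}$ and $\delta=0$. Then $\kappa=C_1^2\log D/(17\cdot2^{11})$, which is at least $20T+2$ if $C_1$ is large. By Lemma~\ref{lem:crowded}(1), $Z$ is empty. Proposition~\ref{prop:decomposition} gives the decomposition, with $\gamma\le C\eps$ and $L\le17/\eps$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tilings}]
Adding unused coordinates preserves $\Lambda$ and does not increase the defect, so we may assume that $d\ge M$. With the parameters of the preceding proof, Lemma~\ref{lem:value} gives
\[
\Lambda(\cP)^2-\log_2N\le Cr\log D\le C\sqrt D\,(\log D)^{3/2}.\qedhere
\]
\end{proof}

\Robust*

\begin{proof}
Since $\Lambda(\cP)^2\le2\log N$ always holds, we may assume that $\delta$ is below a small absolute constant. Then $N\ge1/\delta$ is large. As before, we may assume that $d\ge M$.

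Take $\eps=C_2(\log(1/\delta))^{-1/4}$ with $C_2\ge1$. Then $D^{-1/4}\le\eps\le1/25$. If $C_2$ is large enough, Lemma~\ref{lem:crowded}(2) and \eqref{eq:gamma} give
\[
\gamma\le C\eps+\delta\exp(C\eps^{-4})\le C\eps+\sqrt\delta.
\]
Lemma~\ref{lem:value} now bounds $\Lambda(\cP)^2-\log_2N$ by $CD(\eps\log(1/\eps)+\sqrt\delta)$. This is at most $CD(\log(1/\delta))^{-1/5}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matrices}]
Recall that $\beta(A)\le\Lambda(\cP_A)$. Part (1) follows from the upper bound in Theorem~\ref{thm:tilings} by taking square roots, with bounded $n$ absorbed into $C$.

For (2), let $t$ be the threshold, and compare the cell of $\pm a_i$ with the half-space $\{\pm\ip{a_i}x\ge t\}$. A vertex with exactly one significant test lies in exactly one of these half-spaces, and it lies in the corresponding cell. So the defect is at most $\delta$, and Theorem~\ref{thm:robust} applies.

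For (3), choose $\delta_0$ so small that the factor $1+C(\log(1/\delta_0))^{-1/5}$ in Theorem~\ref{thm:robust} is less than $2\log 2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:maximizers}]
We first recall why a Level-1 maximizer $H$ is a half-space. Let $w=\sum_{x\in H}x$. For $x\in H$ and $y\notin H$, maximality gives $\|w-x+y\|^2\le\|w\|^2$. Hence $2\ip w{x-y}\ge\|x-y\|^2>0$, and $w$ separates $H$ from its complement.

Suppose that the partitions exist. Compare each of the $o(n)$ exceptional cells with the empty half-space, and every other cell $S$ with its maximizer $H$. This shows that the defect is $o(1)$. By Theorem~\ref{thm:robust}, $\Lambda\le(1+o(1))\sqrt{\log_2n}$.

On the other hand, for fixed $0<\alpha<1$ the binomial tail satisfies
\[
\mu\Bigl(\sum_jx_j\ge\sqrt{2\alpha n\log n}\Bigr)=n^{-\alpha+o(1)}.
\]
This set therefore contains a subset of the same size as $H$, and so $\|m(H)\|\ge(1-o(1))\sqrt{2\log n}$. By Lemma~\ref{lem:level1} applied to $S\setminus H$ and $H\setminus S$, the numbers $\sqrt{W_1[\mathbf 1_S]}$ and $\sqrt{W_1[\mathbf 1_H]}$ differ by $o(\sqrt{\log n}/n)$. Summing over the cells gives $\Lambda\ge(1-o(1))\sqrt{2\log n}$, a contradiction.
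\end{proof}

\subsection{A Tiling from the Chinese Remainder Theorem}\label{sec:crt}

\Tilings*

It remains to prove the lower bound. We arrange that each block of coordinates can display a residue modulo either a large prime or a small one. The residues displayed by a vertex determine an integer $a$. Any block can be switched between its two primes by one flip, and $a$ remains recoverable as long as the product of the primes in use exceeds it. After taking logarithms, this is a single linear inequality.

\begin{proof}[Proof of the lower bound]
Let $d=\lfloor\log_2N\rfloor$. For $q=2^s$, put $R=\lfloor c_0q/\log q\rfloor$, where $c_0$ is a small absolute constant. Take the largest $q$ with $Rq\le d$. Then
\[
R\ge c\sqrt{d/\log d}\qquad\text{and}\qquad R^2\le d.
\]
By the prime number theorem, there are distinct primes
\[
p_1,\dots,p_R\in(q/2,\,3q/4],\qquad p'_1,\dots,p'_R\in(q/128,\,q/64].
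\]
In particular, $p_b'\le p_b/32$ and $p_b+p_b'\le q$. For each $b$, fix injections
\[
f_b:\mathbb Z/p_b\mathbb Z\to\mathbb F_2^s,\qquad f'_b:\mathbb Z/p'_b\mathbb Z\to\mathbb F_2^s
\]
with disjoint images. We regard them as periodic functions on $\mathbb Z$.

\textbf{The tiles.} Choose $R$ disjoint blocks of $q-1$ coordinates in $[d]$. Label the coordinates of each block by the nonzero elements of $\mathbb F_2^s$. The \emph{syndrome} $\sigma_b(x)$ is the sum of the labels in block $b$ at which $x$ equals $-1$. For uniform $x$, the syndromes are independent and uniform. Flipping a coordinate adds its label to the syndrome of its block.

Let $B(x)$ be the set of blocks $b$ for which $\sigma_b(x)$ lies in the image of $f_b$ or of $f'_b$. Let $F(x)\subset B(x)$ be the set for which it lies in the image of $f_b'$. For $F\subset B\subset[R]$, write
\[
P(B,F)=\prod_{b\in B\setminus F}p_b\ \prod_{b\in F}p'_b .
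\]
Fix $x$, with $B=B(x)$ and $F=F(x)$. By the Chinese remainder theorem, there is a unique integer $a=a(x)$ with $0\le a<P(B,F)$ and
\[
\sigma_b(x)=f_b(a)\quad(b\in B\setminus F),\qquad\sigma_b(x)=f'_b(a)\quad(b\in F).
\]
Let $j_b(a)$ be the coordinate of block $b$ whose label is the nonzero vector $f_b(a)+f'_b(a)$. Define the \emph{center} $z(x)$ by flipping in $x$ the coordinates $j_b(a)$ for $b\in F$. The tiles are the level sets of the map $x\mapsto z(x)$.

\textbf{Each tile is a half-space.} The center $z=z(x)$ has $B(z)=B$ and $F(z)=\emptyset$. It also has $a(z)=a$, because $a<P(B,F)\le P(B,\emptyset)$.

Conversely, let $z$ satisfy $F(z)=\emptyset$, and put $B=B(z)$ and $a=a(z)$. Take any $F\subset B$ with $P(B,F)>a$, and flip the coordinates $j_b(a)$ for $b\in F$. The resulting vertex $x$ has $B(x)=B$, $F(x)=F$ and $a(x)=a$. Hence $z(x)=z$.

So the tile of $z$ consists exactly of the vertices obtained from those $F\subset B$ for which
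\begin{equation}\label{eq:ball}
\sum_{b\in F}\log\frac{p_b}{p_b'}\le\log\frac{P(B,\emptyset)}{a+1}.
\end{equation}
Give coordinate $j_b(a)$ the weight $\log(p_b/p'_b)$ for $b\in B$. Give every other coordinate a weight larger than the right side of \eqref{eq:ball}. The tile is then a ball about $z$ in the weighted Hamming distance. This distance is an affine function of $x$, so the tile is a half-space.

\textbf{The tiles are large.} Let $X$ be uniform, let $S(X)$ be its tile, and put
\[
\bar k=\E|F(X)|=\sum_b\frac{p_b'}q\ge\frac R{128}.
\]
If $|F(x)|=k$, then $z=z(x)$ satisfies $a(z)+1\le32^{-k}P(B(z),\emptyset)$. Among the vertices $z$ with $F(z)=\emptyset$ and a given value $B(z)=B$, the integer $a(z)$ is equidistributed on $\{0,\dots,P(B,\emptyset)-1\}$. So at most $2^{d-5k}$ centers arise from vertices with $|F(x)|=k$.

Conditioning on $|F(X)|$, we see that the entropy of $z(X)$ in bits is at most $\log_2(R+1)+d-5\bar k$. This entropy equals $d-\E\log_2|S(X)|$. Therefore
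\begin{equation}\label{eq:large}
\E\log_2|S(X)|\ge5\bar k-\log_2(R+1).
\end{equation}

\textbf{Equalizing the volumes.} Add $R$ new coordinates. For each tile $S$, let $t=\lfloor\log_2|S|\rfloor\le R$. Split $S\times\{-1,1\}^R$ into $2^t$ cells by fixing the first $t$ new coordinates. These cells are again half-spaces, as one sees by giving the fixed coordinates large weights. Their number is at most $\sum_S|S|=2^d\le N$, and the dimension is $d+R\le2\log_2N$.

To each cell attach the vector consisting of its center, its $t$ fixed signs, and zeros, divided by $\sqrt{d+t}$. This is a unit vector. Its inner product with a point of the cell lying over $x$ is
\[
\frac{d+t-2|F(x)|}{\sqrt{d+t}}\ge\sqrt{d+t}-\frac{2|F(x)|}{\sqrt d}\ge\sqrt d+\frac{t-1-4|F(x)|}{2\sqrt d}.
\]
In the last step we used $\sqrt{1+y}\ge1+y/2-y^2/8$ and $t^2\le R^2\le d$. By \eqref{eq:test} and \eqref{eq:large},
\[
\Lambda\ge\sqrt d+\frac{\bar k-\log_2(R+1)-2}{2\sqrt d}.
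\]
For large $N$ we conclude that
\[
\Lambda^2\ge d+\frac R{128}-\log_2(R+1)-2\ge\log_2N+c\sqrt{\frac{\log N}{\log\log N}}.\qedhere
\]
\end{proof}

\subsection{Examples at the Boundary of the Hypotheses}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(1) Choose $k$ with $\delta/2<2^{-k}\le\delta$. Split a cube of large dimension into $2^k$ faces by its first $k$ coordinates. On one face use a partition into at most $2^{-k}N$ cells with value $(1-o(1))\sqrt{2\log N}$, which exists by~\cite{Steinerberger}. Cut the other faces into subcubes of total codimension $\lfloor\log_2N\rfloor$. There are at most $N$ cells, and the defect is at most $2^{-k}$. Also
\[
\Lambda\ge\bigl(1+2^{-k}(\sqrt{2\log 2}-1)-o(1)\bigr)\sqrt{\log_2N}.
\]
The claim follows because $\sqrt{2\log 2}-1>1/6$.

(2) Let $A$ have independent uniform entries $\pm n^{-1/2}$. Choose $t$ so that a standard Gaussian exceeds $t$ in absolute value with probability $1/n$. For fixed $x$, the $n$ tests are independent. By Cram\'er's moderate deviation theorem, each is significant with probability $(1+o(1))/n$. So the expected proportion of vertices with exactly one significant test tends to $1/e$. By~\cite{Steinerberger}, $\beta(A)=(1+o(1))\sqrt{2\log n}$ on an event of probability $1-o(1)$. Conditioning on this event changes the expectation by $o(1)$, so some matrix has both properties.

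(3) The Hamming code of length $63$ has $2^{57}$ words, and the balls of radius one about them tile the cube. Split the ball about $z$ into the sets $\{\ip zx=63\}$ and $\{\ip zx=61\}$. The product of $k$ copies of this partition has $N=2^{58k}$ cells. Each is defined by $k$ equations $\ip{z_b}{x_b}=h_b$ with $h_b\in\{61,63\}$. These are equivalent to the single equation
\[
\sum_{b=1}^k200^b\bigl(\ip{z_b}{x_b}-h_b\bigr)=0,
\]
since each bracket is an integer of absolute value less than $200$. Apply \eqref{eq:test} with the unit vectors $(z_1,\dots,z_k)/\sqrt{63k}$. This gives $\Lambda^2\ge61^2k/63>59k$.
\end{proof}

\section{Interpretation of earlier constructions}\label{sec:earlier}
The optimal matrices of orders $2$, $3$ and $4$ listed in~\cite{Albors} make exactly one test significant at every vertex, with thresholds $\sqrt2$, $\sqrt2$ and $\sqrt3$. So does the tree matrix of order $n=2^k$, with threshold $\sqrt{k+1}$. The trees therefore show that the leading term in the first two parts of Corollary~\ref{cor:matrices} is sharp.

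They are not exactly optimal among matrices with this property. Let $d=2^s-1$ with $s\ge3$. The Hamming code of length $d$ is closed under negation and has $2n=2^{d-s}$ words. Take one word from each antipodal pair, divide by $\sqrt d$, and add zero columns to obtain an $n\times n$ matrix $A$. At the threshold $(d-2)/\sqrt d$, every vertex makes exactly one test significant. Hence
\[
\beta(A)^2\ge d-4\ge\log_2(2n)+\log_2\log_2(2n)-4.
\]
For large $s$ this exceeds the value $\log_2(2n)$ of the tree, but only in a lower-order term.

The computation for subcubes in~\cite{Sinha} explains why one generalization of the small extremizers falls short by the factor $\sqrt{2\log 2}$. Corollary~\ref{cor:matrices} shows that at least the same asymptotic loss occurs in every generalization that keeps exactly one significant test per outcome, even if it does so only with probability tending to one. A matrix with the optimal rate must, at every threshold, have a positive proportion of outcomes with either no significant test or several.

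\end{document}
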